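# A sharp limit on multiplicity adjustment by prior model probabilities in Gaussian variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lower bound is proved on what multiplicity adjustment through prior model probabilities can achieve, for independent Gaussian components with known variance. The model probabilities are arbitrary, and signals are drawn independently from one arbitrary distribution. The prior must recover each model with a fixed probability above one-half, for some choice of that model's signals. If there are $s$ signals of standardized size $\mu$, with $2\log s\le\mu^2\le(4-\epsilon)\log s$, then every such posterior concentrates on models that omit at least a constant multiple of $\sqrt s$ signals. Yet Hochberg's step-up procedure recovers the true model from $\mu^2=(2+\epsilon)\log s$ onward when there are $s^{o(1)}$ non-signals. The bound is attained, and for symmetric signal distributions the limiting minimax error at the boundary is found exactly. In ultra-high dimensions, the posterior mode under Spitzner's neutral-data rule attains it to first order.

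KEY WORDS: Variable selection; multiple testing; neutral-data comparisons; exact recovery; lower bounds.

ABBREVIATED TITLE: A limit on multiplicity adjustment.

## 1 Introduction

Spitzner (2014) adjusts for multiplicity by making the prior odds against a signal proportional to the number of non-signals in the model. His Theorem 1 gives sufficient conditions for consistency when the true number of non-signals is available. A heuristic argument then suggests that the rule adapts to that number, and he asks whether any hyper-prior would do so. This article determines how far such adaptation can go, in a class of priors that includes his rule and every hyper-prior on the model probabilities.

The benchmark is well known. With $s$ signals and $m$ non-signals, exact recovery needs signals of size about $\sqrt{2\log m}+\sqrt{2\log s}$. For $s\le m$, see Butucea *et al.* (2018) and Gao and Stoev (2020). It is shown here that adjustment through model probabilities imposes a second requirement, $2\sqrt{\log s}$. The second requirement is the larger one when $\log m/\log s<3-2\sqrt2$, and it can double the necessary sample size. It binds where non-signals are few, which is where counting them promises the greatest gain. Neither non-local priors (Johnson and Rossell, 2012) nor non-exchangeable model probabilities avoid it.

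Several earlier ideas are used. Spitzner's rule puts a truncated Poisson prior on the number of signals. Womack, Taylor-Rodríguez, and Fuentes (2025) derive that prior from other principles, and Womack and Taylor-Rodríguez (2026) obtain a close relative by analogy with the procedure of Holm (1979). Abramovich *et al.* (2006) build penalties by summing squared critical values, and place the resulting selector between step-down and step-up procedures. Rognon-Vael, Rossell, and Zwiernik (2026) obtain necessary conditions on blockwise linear penalties by comparing the true model with its one-variable enlargements. Lemma 1 below starts from the same comparison and iterates it along a long chain of models. Ji and Jin (2012) show that subset selection with a linear penalty can be suboptimal under correlated designs. The present bound concerns independent components and arbitrary penalties.

The lower bound and matching upper bounds are in Section 2. Section 3 gives a sparse, ultra-high dimensional example, and Section 4 discusses scope. Proofs are collected in the appendix.

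## 2 Variable selection by additive priors

The data are independent $Z_i\sim N(\theta_i,1)$, $i=1,\dots,p$. This is Spitzner's Case 1 with scalar components and known variance, after standardizing means of $n$ observations. A model is identified with its set $A$ of non-signals. The true model is $A^*=\{i:\theta_i=0\}$, and $m=|A^*|$. A model *omits* a signal $i$ if $i\in A$. Write $\phi$ and $\bar\Phi$ for the standard Gaussian density and upper tail.

Give model $A$ the prior weight $w(A)\ge0$, and draw its signals independently from a "slab" distribution $g$ that is not concentrated at zero. The posterior is
$$
\Pi(A\mid Z)\propto w(A)\exp\Big\{-\sum_{i\in A}\ell(Z_i)\Big\},\qquad \ell(z)=\log\int e^{\theta z-\theta^2/2}g(d\theta). \tag{1}
$$
The score $\ell$ is finite, convex, and not constant on any interval. Any pair $(w,\ell)$ whose score has these three properties will be called an *additive prior*. Both parts may depend on $n$ and $p$. A symmetric slab gives an even score. Taking $\ell(z)=z^2/2$, the posterior modes include penalized least squares with an arbitrary penalty on subsets.

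### 2.1 Valid priors

Some restriction is needed to exclude a prior that simply guesses the true model. Call $A$ *$c$-recoverable* if there is at least one $\theta$ with $A^*=A$ under which $A$ is a posterior mode with probability at least $e^{-c}$. The signals of this $\theta$ may be as strong as desired. Call a prior *$c$-valid* if every $A$ that contains a set of positive weight is $c$-recoverable. This allows a cap on the number of signals.

Two cases are treated together:

- $\kappa=2$: the score is even, and $c>0$.
- $\kappa=1$: the score is arbitrary, and $0<c<\log2$.

Define $0<u_1<u_2<\cdots$ by $\{1-\kappa\bar\Phi(u_j)\}^j=e^{-c}$. These are the critical values of Holm's procedure, in its Šidák form. Put $L(u)=\max\{\ell(u),\ell(-u)\}$, which is convex and strictly increasing for $u\ge0$. The first result says that every valid prior charges at least Holm's penalty.

**Lemma 1.** *Suppose $(w,\ell)$ is $c$-valid, $w(A)>0$, and $D$ is disjoint from $A$. Then*
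$$
\log\frac{w(A\cup D)}{w(A)}\ge\sum_{j=1}^{|D|}L(u_j).
$$

### 2.2 The lower bound

In the next theorem every quantity except $\kappa$ and $\delta$ may vary along a sequence.

**Theorem 1.** *For each $\delta\in(0,1]$ there is an $\eta>0$ with the following property. Suppose $|\theta_i|=\mu$ on a set $S$ of $s$ components, the remaining means being arbitrary. Suppose $t\to\infty$, $M=c/\{\kappa\bar\Phi(t)\}\to\infty$, and*
$$
\mu/2\le t\le\mu,\qquad s\,\bar\Phi(\mu-t)\ge(1+\delta)M. \tag{2}
$$
*Then, with probability tending to one, simultaneously for all $c$-valid additive priors in case $\kappa$:*

*(i) every posterior mode omits more than $\eta M$ members of $S$;*

*(ii) the models that omit at most $\eta M$ members of $S$ have total posterior probability at most $e^{-\eta M}$.*

Roughly, $t$ is Holm's critical value for $M$ hypotheses, and (2) says that more than $M$ signals are expected below it. Each of them may be convincing alone, but the posterior gains by discarding them together.

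**Corollary 1.** *Suppose $s\to\infty$ and $|\log c|=o(\log s)$.*

*(i) If $\mu^2\ge2\log s$ and $\kappa s\bar\Phi(\mu/2)^2\ge(1+\delta)c$, then Theorem 1 applies with $M=[cs/\{\kappa(1+\delta)\}]^{1/2}$.*

*(ii) If $\mu^2/(2\log s)\to r\in[1,2)$, then it applies with $M=s^{x+o(1)}$ for each fixed $x\in[1/2,x(r))$, where*
$$
x(r)=\tfrac12\big\{1+\sqrt{r(2-r)}\big\}.
$$

The event in Theorem 1 does not depend on the prior. The theorem therefore covers a prior chosen from the valid ones after seeing the data. Part (ii) also covers any hierarchical prior that is additive and $c$-valid given each value of its hyper-parameter. A hyper-prior on model probabilities alone, like the discrete part of the prior of Berry and Berry (2004), merely changes $w$.

### 2.3 Attaining the bound

From here on, $s=p-m$, and $\log0$ is read as zero. Given an even score and critical values $0<t_1\le\dots\le t_p$, set
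$$
w(A)=\exp\Big\{\sum_{j=1}^{|A|}\ell(t_j)\Big\}. \tag{3}
$$
In Spitzner's language, $t_j$ is the neutral datum for comparing $j$ non-signals with $j-1$. Two settings are considered as $p\to\infty$.

- *Setting S* is his rule. By his formulas (11) and (14), $\ell(z)=Wz^2/2$ up to a constant, and $Wt_j^2=2\log j+\log(n/W)$, where $W\in(0,1]$ is the shrinkage factor of the Gaussian slab. It is assumed that $n\to\infty$, $W\to1$, and $\log n=o(\log p)$.
- *Setting Q* has any even score and $2\bar\Phi(t_j)=c/\max(j,j_0)$, where $j_0=\lceil\log p\rceil$. It is assumed that $c$ is bounded and $|\log c|=o(\log p)$.

Write $|Z|_{(1)}\le\dots\le|Z|_{(p)}$ for the ordered absolute values. The step-up procedure of Hochberg (1988) finds the least $j$ with $|Z|_{(j)}>t_j$ and declares the $j-1$ smallest to be non-signals. If there is no such $j$, it declares no signals.

**Theorem 2.** *Fix $\epsilon,\delta\in(0,1)$. The following hold as $p\to\infty$, uniformly over $\theta$ and $\mu$ such that every signal has $|\theta_i|\ge\mu$ and*
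$$
\mu\ge\sqrt{2\log m}+\sqrt{2\log s}+\epsilon\sqrt{\log p}. \tag{4}
$$

*(i) In Setting S, if also $\mu\ge2\sqrt{\log s}+\epsilon\sqrt{\log p}$, then $A^*$ is the unique posterior mode with probability $1-o(1)$.*

*(ii) In Setting Q, if also $2s\bar\Phi(\mu/2)^2\le(1-\delta)c$, then $A^*$ is the unique posterior mode with probability at least $e^{-c}-o(1)$. Under the same conditions, an additive prior with a symmetric slab, depending only on $p$ and $c$, has $\Pi(A^*\mid Z)\ge1-e^{-p}$ with probability at least $e^{-c}-o(1)$.*

*(iii) With the critical values of Setting Q and no further condition, the step-up procedure returns $A^*$ with probability at least $e^{-c}-o(1)$.*

Spitzner's rule also attains the exponent in Corollary 1.

**Proposition 1.** *In Setting S, suppose $m\le\sqrt p$ and every signal has $\theta_i^2=2r\log p$, for a fixed $r\in(1,2)$. Then the posterior mode omits $p^{x(r)+o_P(1)}$ signals.*

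At the boundary, the cost of using an additive prior can be calculated exactly. Fix $0\le\alpha<3-2\sqrt2$ and $0<\lambda<\infty$, and let $\mu$ satisfy $2p\bar\Phi(\mu/2)^2\to\lambda$, so that $\mu\sim2\sqrt{\log p}$. Let $\Theta_p$ consist of all $\theta$ whose nonzero $|\theta_i|$ lie in $[\mu,4\sqrt{\log p}]$ if $m\le p^\alpha$, and in $[3\sqrt{\log p},4\sqrt{\log p}]$ otherwise.

**Theorem 3.** *As $p\to\infty$:*

*(i) With the infimum taken over additive priors with even scores,*
$$
\inf_{(w,\ell)}\ \sup_{\theta\in\Theta_p}P_\theta[A^*\text{ is not the unique posterior mode}]\to1-e^{-\lambda}.
$$
*Over all additive priors, the lower limit is at least $\min(1-e^{-\lambda/2},1/2)$.*

*(ii) The step-up procedure of Theorem 2, with $c=1/\log p$, has error probability tending to zero uniformly on $\Theta_p$.*

*(iii) There are priors on $\Theta_p$, necessarily not additive for large $p$, under which $\Pi(A^*\mid Z)\to1$ in probability uniformly on $\Theta_p$.*

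## 3 Illustration: Dense signals and affected body systems

### 3.1 The phase diagram

Suppose $m=p^{\alpha+o(1)}$ and $s=p^{\beta+o(1)}$ are positive, so that $\max(\alpha,\beta)=1$, and let the signals have $\mu^2=2r\log p$.

If $r<(\sqrt\alpha+\sqrt\beta)^2$, no method is uniformly consistent. To see this, place $s$ means equal to $\mu$ uniformly at random. The Bayes rule selects the $s$ largest observations, but with probability tending to one some non-signal exceeds some signal.

Together with Corollary 1 and Theorem 2, this gives the first two columns of critical values in Table 1. The last column is the sufficient condition of Spitzner's Theorem 1, under the asymptotics of Setting S.

| $(\alpha,\beta)$ | Best method | Best valid additive prior | Spitzner's Theorem 1 |
|---|---|---|---|
| general | $(\sqrt\alpha+\sqrt\beta)^2$ | $\max\{(\sqrt\alpha+\sqrt\beta)^2,\,2\beta\}$ | $2(\alpha+\beta)$ |
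| $(1,\,0.25)$ | 2.25 | 2.25 | 2.5 |
| $(1,\,1)$ | 4 | 4 | 4 |
| $(0.25,\,1)$ | 2.25 | 2.25 | 2.5 |
| $(0.04,\,1)$ | 1.44 | 2 | 2.08 |
| $(0,\,1)$ | 1 | 2 | 2 |

*Table 1: Critical values of $r$ for exact recovery.*

For example, take $\alpha=0.04$, $\beta=1$, and $r=1.6$. With probability tending to one, the step-up procedure makes no error, while the mode of every valid additive posterior omits at least $p^{0.9-o(1)}$ signals.

This also shows the reach of Spitzner's heuristic, which considers a sampler near the true model. The proof of Theorem 2 shows that, under (4) alone, $A^*$ beats every model one move away with probability tending to one. In the example, the true model is thus a local mode that carries almost no posterior probability.

### 3.2 A sparse example in ultra-high dimensions

The gap does not require signals to be dense overall. Following the layout of Berry and Berry's adverse-event data, arrange $p=Gk$ Gaussian components into $G$ body systems of size $k\to\infty$, with $G=\lfloor e^{k/10}\rfloor$. One unknown system is affected. All but $k^{o(1)}$ of its components have $\theta_i^2=2r\log k$, where $1<r<2$, and every other mean is zero. There are only about $10\log p$ signals.

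Theorem 1 places no restriction on the components outside $S$. Hence, for fixed $c$, every $c$-valid additive posterior concentrates on models that omit at least $k^{x(r)-o(1)}$ signals. This holds however $w$ encodes the body systems.

Now retain the systems with $\sum Z_i^2>2k$, and apply the step-up procedure with $c=1/\log k$ to the retained components. By the chi-squared Chernoff bound, the probability of retaining any unaffected system is at most $G(2/e)^{k/2}\to0$. The affected system is retained with probability tending to one, so Theorem 2(iii) gives exact recovery. By the same argument, this procedure recovers every model whose signals are strong enough. It therefore meets the requirement placed on the priors.

## 4 Conclusions

For valid additive priors, the first-order boundary for exact recovery is
$$
\mu=\max\big\{\sqrt{2\log m}+\sqrt{2\log s},\ 2\sqrt{\log s}\big\}.
$$
The posterior mode under Spitzner's rule reaches this boundary in ultra-high dimensions. No change of model probabilities or common slab lowers it. Theorem 3(iii) shows that a more general prior can, so further progress requires changing how signal sizes are modeled jointly.

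The results concern scalar Gaussian components with known variance. Theorem 2(i) is a statement about the mode, and does not assert that its posterior probability tends to one. The slab that achieves concentration in Theorem 2(ii) is designed to prove sharpness, and the prior in Theorem 3(iii) is not explicit. A practical prior that matches the step-up procedure remains to be found.

## A Appendix

The function $\bar\Phi$ is log-concave, and for $z,h\ge0$,
$$
2\bar\Phi(z)\le e^{-z^2/2},\qquad \bar\Phi(z+h)\le e^{-h^2/2}\bar\Phi(z),\qquad z\le\phi(z)/\bar\Phi(z)\le z+1. \tag{5}
$$
Chernoff's bound is used in the following form. If $N$ is a sum of independent indicators and $E[N]\le(1-h)k$, with $0<h<1$, then $P[N\ge k]\le e^{-h^2k/2}$.

*Proof.* (LEMMA 1) Let $J=|D|\ge1$ and $B=A\cup D$. Every superset of $A$ is recoverable, and so has positive weight. By induction on $J$, it is enough to find $i\in D$ with
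$$
\log\{w(B)/w(B\setminus\{i\})\}\ge L(u_J).
$$

Suppose there is none. By continuity, all $J$ of these log-ratios are below $L(u)$ for some $u\in(0,u_J)$. If $B$ is a mode, then comparison with each $B\setminus\{i\}$ in (1) gives $\ell(Z_i)<L(u)$ for all $i\in D$.

By convexity, $\ell\ge L(u)$ on at least one of $[u,\infty)$ and $(-\infty,-u]$, and on both if $\ell$ is even. When $A^*=B$, the $Z_i$ with $i\in D$ are independent standard Gaussian variables. Whatever the signals, $B$ is therefore a mode with probability at most $\{1-\kappa\bar\Phi(u)\}^J<e^{-c}$. This contradicts recoverability. ∎

*Proof.* (THEOREM 1) Put $H(x)=c/\{\kappa\bar\Phi(x)\}$, so that $M=H(t)$. For $x>0$, the inequality $u_j\le x$ is equivalent to $j\le c/[-\log\{1-\kappa\bar\Phi(x)\}]$, and so implies $j\le H(x)$. The same equivalence shows that $J=\#\{j:u_j\le t\}$ satisfies $J\sim M$. By (5), uniformly for bounded $y$,
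$$
H(t-y/t)=\{1+o(1)\}e^{-y}M. \tag{6}
$$

Define $b$ by $e^{2b}=1+\delta$, and fix $a>b$ so large that $b(1-e^{b-a})>e^{-a}$. Set
$$
v=t-a/t,\qquad d=b/t,\qquad x_j=\max(v,u_j-d)\quad(j\le J),
$$
and let $\eta=(e^{3b/2}-e^b)e^{-a}/5$ and $K=\lceil\eta M\rceil$. Since $\eta<1/5$, eventually $J\ge4K$.

*Step 1: a deterministic inequality.* One has $u_j-x_j=\min(d,u_j-v)$. At least $J-H(v+d)=\{1-e^{b-a}+o(1)\}M$ of these terms equal $d$. The negative terms have total magnitude
$$
\sum_j(v-u_j)_+=\int_0^v\#\{j:u_j\le x\}\,dx\le\int_0^vH(x)\,dx\sim\frac{H(v)}{v}\sim\frac{e^{-a}M}{t}.
$$
Here $\int_0^v dx/\bar\Phi(x)\sim1/\{v\bar\Phi(v)\}$ by l'Hôpital's rule. By the choice of $a$, eventually $\sum_{j\le J}(u_j-x_j)>0$.

Let $L'(v)>0$ be the right derivative of $L$ at $v$. For each $j$, either $u_j\ge x_j\ge v$ or $u_j<x_j=v$. In both cases convexity gives $L(u_j)-L(x_j)\ge L'(v)(u_j-x_j)$. Thus eventually, for every score,
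$$
\sum_{j\le J}L(u_j)>\sum_{j\le J}L(x_j). \tag{7}
$$

*Step 2: counting weak signals.* Let $N(x)=\#\{i\in S:|Z_i|\le x\}$. Take $x=t-y/t$ with $0\le y\le a$. Since $0\le\mu-t\le t$, (5) and (2) give
$$
E[N(x)]\ge s(1-e^{-2x^2})\,\bar\Phi(\mu-t)\,e^{-(y/t)(t+y/t+1)}\ge\{1-o(1)\}e^{2b-y}M.
$$
Take a finite grid in $[0,a]$ that contains both endpoints and has spacing at most $b/4$. By Chebyshev's inequality, with probability tending to one, $N(t-y/t)\ge e^{7b/4-y}M$ at all grid points. Monotonicity then gives
$$
N(t-y/t)\ge e^{3b/2-y}M\qquad\text{for all }y\in[0,a]. \tag{8}
$$
This event does not involve the prior, and it is assumed from now on.

Each $x_j$ equals $t-y/t$ for some $y\in[b,a]$. Since $u_j\le x_j+d$, (6) gives $j\le\{1+o(1)\}e^{b-y}M$. By (8), eventually
$$
N(x_j)\ge j+4\eta M\ge j+3K\qquad\text{for all }j\le J.
$$
Let $U$ consist of the $J+3K$ members of $S$ with smallest $|Z_i|$. In any $D\subset U$ of size $J$, the $j$th smallest $|Z_i|$ is at most the $(j+3K)$th smallest in $U$, and so at most $x_j$.

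Since $\ell(Z_i)\le L(|Z_i|)$, Lemma 1 and (7) now give
$$
\Pi(A\cup D\mid Z)>\Pi(A\mid Z)\qquad\text{whenever }w(A)>0,\ D\subset U\setminus A,\ |D|=J. \tag{9}
$$

*Step 3: counting models.* Let $\mathcal F$ collect the models with $w(A)>0$ and $|A\cap S|\le K$. Each $A\in\mathcal F$ admits at least $\binom{J+2K}{J}$ sets $D$ in (9). In particular it is not a mode, which proves (i).

A model $B=A\cup D$ obtained in this way has $|B\cap U|\le J+K$, so it arises from at most $\binom{J+K}{J}$ pairs $(A,D)$. Summing (9) over all pairs gives
$$
\Pi(\mathcal F\mid Z)\le\binom{J+K}{J}\Big/\binom{J+2K}{J}=\prod_{k=K+1}^{2K}\frac{k}{J+k}\le3^{-K}\le e^{-\eta M},
$$
which proves (ii). ∎

*Proof.* (COROLLARY 1) For (i), define $t$ by $\kappa s\bar\Phi(t)^2=(1+\delta)c$. Then $t\ge\mu/2$. Also $t^2\sim\log s$, so eventually $t\le\mu$. Finally, $s\bar\Phi(\mu-t)\ge s\bar\Phi(t)=(1+\delta)M$, and $M$ has the stated value.

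For (ii), take $t^2=2x\log s$. Then $\mu/2\le t\le\mu$ eventually, $M=s^{x+o(1)}$, and $s\bar\Phi(\mu-t)=s^{1-(\sqrt r-\sqrt x)^2+o(1)}$. Thus (2) holds if $\sqrt r<\sqrt x+\sqrt{1-x}$. The right side decreases on $[1/2,1]$ and equals $\sqrt r$ at $x(r)$. ∎

*Proof.* (THEOREM 2) Let $X_1\le\dots\le X_m$ be the ordered $|Z_i|$ of the non-signals, and $Y_1\le\dots\le Y_s$ those of the signals. Define
$$
E_0=\{X_j<t_j\text{ for all }j\le m\},\qquad E_1=\{Y_k>t_{m+k}\text{ for all }k\le s\}.
$$
Under (3), the best model with $j$ non-signals consists of the $j$ smallest $|Z_i|$. Up to a constant, its log posterior is
$$
\sum_{k\le j}\{\ell(t_k)-\ell(|Z|_{(k)})\}. \tag{10}
$$
On $E_0\cap E_1$, every signal exceeds every non-signal in absolute value. The terms of (10) are positive for $k\le m$ and negative afterward, so $A^*$ is the unique mode. On the larger event $E_0\cap\{Y_1>t_{m+1}\}$, the step-up procedure returns $A^*$, and $A^*$ beats every model obtained by one addition, deletion, or swap. Conditions on the $Y_k$ are vacuous if $s=0$.

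*Step 1: the event $E_0$.* Put $q_j=2\bar\Phi(t_j)$, and let $P_{(1)}\le\dots\le P_{(m)}$ be the ordered two-sided p-values of the non-signals. The event $E_0$ fails exactly when $P_{(k)}\le q_{m-k+1}$ for some $k$.

In Setting S, (5) gives $q_j\le n^{-1/2}/j$, so $q_{m-k+1}\le n^{-1/2}k/m$. Simes (1986) proved that, for independent uniform p-values and $\gamma\in[0,1]$, the probability that $P_{(k)}\le\gamma k/m$ for some $k$ is $\gamma$. Hence $P[E_0]\ge1-n^{-1/2}$.

In Setting Q, if $m\le j_0$ then $P[E_0]=(1-c/j_0)^m\ge e^{-c}-o(1)$. If $m>j_0$, there are three ranges of $k$.

- Failure at $k\le\sqrt m$ implies $P_{(1)}\le c/(m-\sqrt m)$, which has probability $1-e^{-c}+o(1)$.
- Failure at $\sqrt m<k\le m/2$ puts more than $\sqrt m$ p-values in $[0,2c/m]$. By Markov's inequality, this has probability at most $2c/\sqrt m$.
- Failure at $k>m/2$ puts more than $m/2$ p-values in $[0,c/j_0]$, which has probability at most $2c/j_0$.

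Thus $P[E_0]\ge e^{-c}-o(1)$, uniformly in $m$.

*Step 2: the event $E_1$.* In both settings, $q_j\ge c_0/\max(j,j_0)$ for some $c_0=p^{o(1)}$. In Setting Q, take $c_0=c$. In Setting S, this follows from (5), since $t_j^2=2\log j+o(\log p)$ uniformly in $j\le p$.

Let $N(x)$ count the signals with $|Z_i|\le x$, so that $E[N(x)]\le s\bar\Phi(\mu-x)$. Put $k_0=\max(j_0,\lceil2m/\delta\rceil)$ and $k_1=\min(k_0,s)$. By (5), $t_{m+k_1}\le\sqrt{2\log m}+o(\sqrt{\log p})$. Condition (4) therefore gives, for large $p$,
$$
P[Y_1\le t_{m+k_1}]\le s\,\bar\Phi\big(\sqrt{2\log s}+\tfrac\epsilon2\sqrt{\log p}\big)\le p^{-\epsilon^2/8}.
$$
This handles all $k\le k_0$ in $E_1$, and completes the proof of (iii).

Next, $2s\bar\Phi(\mu/2)^2\le(1-\delta)c_0$. This is assumed in (ii). It holds eventually in (i), where the left side is at most $p^{-\epsilon^2/4}$. For $k_0<k\le s$, log-concavity gives
$$
E[N(t_{m+k})]\le\frac{s\bar\Phi(\mu/2)^2}{\bar\Phi(t_{m+k})}\le(1-\delta)(m+k)\le(1-\delta/2)k.
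$$
Hence $P[Y_k\le t_{m+k}]\le e^{-\delta^2k/8}$. The sum over $k>k_0\ge\log p$ tends to zero, so $P[E_1]\to1$. This proves (i) and the first claim of (ii).

*Step 3: concentration.* Put $h=1/\log p$ and $R=2p\log p$. Let the slab give mass one-half to each of $\pm R$, so that $\ell(z)=\log\cosh(Rz)-R^2/2$. Use (3) with critical values $t_j+h$, where the $t_j$ are from Setting Q.

Since $t_j=O(\sqrt{\log p})$, one has $2\bar\Phi(t_j+2h)=\{1-o(1)\}q_j$ uniformly. Step 2, with $\delta/2$ in place of $\delta$, shows that $Y_k>t_{m+k}+2h$ for all $k$ with probability tending to one.

On this event and $E_0$, each $|Z|_{(j)}$ is on the correct side of $t_j+h$ by at least $h$. Also $\ell(z+h)-\ell(z)\ge Rh-\log2$ for $z\ge0$. By (10), every model of another size has log posterior at least $2p-\log2$ below that of $A^*$. The same holds for other models of size $m$, because $Y_1-X_m\ge2h$. Their total probability is at most $2^{p+1}e^{-2p}\le e^{-p}$ for $p\ge3$. ∎

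*Proof.* (PROPOSITION 1) Theorem 2(i), applied with strong signals, shows that the prior is eventually $1$-valid. Corollary 1(ii) gives the lower bound.

For the upper bound, (10) shows that a mode with $j\ge1$ non-signals has $|Z|_{(j)}\le t_j$, and hence $N(t_j)\ge j-m$. Fix a small $\epsilon>0$, and let $j=p^x$ with $x(r)+\epsilon\le x\le1$. On this compact range, $\sqrt x+\sqrt{1-x}<\sqrt r$. Thus, uniformly for large $p$, one has $j-m\ge j/2$ and
$$
E[N(t_j)]\le p^{1-(\sqrt r-\sqrt x)^2+o(1)}\le j/4.
$$
The probability of a mode of size $j$ is at most $e^{-j/16}$. The sum over these $j$ tends to zero. ∎

*Proof.* (THEOREM 3) Since $\sqrt2(1+\sqrt\alpha)<2$ and $2\sqrt2<3$, the lower bounds on signals in $\Theta_p$ satisfy (4) for some fixed $\epsilon>0$ and all large $p$. Theorem 2(iii) gives (ii). Theorem 2(ii), with any fixed $c>\lambda$, gives the upper bound in (i).

For the lower bound, suppose the maximal error is at most $1-e^{-c}$ along a subsequence, for some fixed $0<c<\lambda$. Every model occurs in $\Theta_p$, so the priors are $c$-valid. At $\theta=(\mu,\dots,\mu)$, Corollary 1(i) with $\kappa=2$ makes the error tend to one, a contradiction. For arbitrary scores, use $\kappa=1$ and $c<\min(\lambda/2,\log2)$.

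Part (iii) uses the least-favorable-prior argument of Wald (1950). Score a reported probability vector $Q$ on models by the loss $\sum_A(Q_A-1\{A=A^*\})^2$. Write $\mathcal R(\theta,Q)$ for the risk and $\rho(\pi)$ for the Bayes risk of a prior $\pi$ on $\Theta_p$. The Bayes rule is the posterior vector $Q_\pi$. By (ii), $\sup_\pi\rho(\pi)\to0$.

The set $\Theta_p$ is compact, and $A^*$ is locally constant on it, so every risk function is continuous. Hence $\rho$ is upper semicontinuous in the weak topology, and attains its maximum at some $\pi$. Fix $\theta\in\Theta_p$ and $h\in(0,1)$, and let $\pi_h$ mix $\pi$ with a point mass of weight $h$ at $\theta$. Then
$$
\rho(\pi)\ge\rho(\pi_h)\ge(1-h)\rho(\pi)+h\,\mathcal R(\theta,Q_{\pi_h}),
$$
so $\mathcal R(\theta,Q_{\pi_h})\le\rho(\pi)$. As $h\to0$, $Q_{\pi_h}\to Q_\pi$ pointwise. Bounded convergence gives
$$
E_\theta\big[\{1-\Pi(A^*\mid Z)\}^2\big]\le\mathcal R(\theta,Q_\pi)\le\rho(\pi)
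$$
for every $\theta\in\Theta_p$, and the right side tends to zero. By (i), these priors cannot be additive for large $p$. ∎

## REFERENCES

- Abramovich, F., Benjamini, Y., Donoho, D. L., and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Annals of Statistics*, 34:584-653.
- Berry, S. M., and Berry, D. A. (2004). Accounting for multiplicities in assessing drug safety: a three-level hierarchical mixture model. *Biometrics*, 60:418-426.
- Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics*, 46:1837-1875.
- Gao, Z., and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli*, 26:2605-2638.
- Hochberg, Y. (1988). A sharper Bonferroni procedure for multiple tests of significance. *Biometrika*, 75:800-802.
- Holm, S. (1979). A simple sequentially rejective multiple test procedure. *Scandinavian Journal of Statistics*, 6:65-70.
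- Ji, P., and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Annals of Statistics*, 40:73-103.
- Johnson, V. E., and Rossell, D. (2012). Bayesian model selection in high-dimensional settings. *Journal of the American Statistical Association*, 107:649-660.
- Rognon-Vael, P., Rossell, D., and Zwiernik, P. (2026). Improving variable selection properties with data integration and transfer learning. arXiv:2502.15584.
- Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika*, 73:751-754.
- Spitzner, D. J. (2014). Adjusting for multiplicities in variable selection using neutral-data comparisons. Technical report, University of Virginia.
- Wald, A. (1950). *Statistical Decision Functions*. New York: Wiley.
- Womack, A., and Taylor-Rodríguez, D. (2026). Bayesian multiplicity correction in the probabilistic forward stepwise framework. arXiv:2605.29189.
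- Womack, A., Taylor-Rodríguez, D., and Fuentes, C. (2025). The matryoshka doll prior: principled multiplicity correction in Bayesian model comparison. *Bayesian Analysis*, doi:10.1214/25-BA1580.
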